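# The Worst-Case Statistical Price of an Incoherent Prior in Opponent Strategy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only part of each play can estimate a fixed opponent's strategy by maximum a posteriori (MAP) fitting, with a Dirichlet prior at each information set. Nguyen, Seo, and Wang use a *coherent* prior to make this problem concave, and show that consistency does not need coherence when exploration grows linearly. We determine how far that guarantee extends.

We assign each prior a number $\Delta\ge0$, computable in linear time, which vanishes exactly when the log prior is concave in realization weights. Let $m_n\to\infty$ be the exploration that the learner's least-played sequence receives in $n$ plays, and consider models within $o(\log n)$ of the MAP optimum. Their Kullback–Leibler prediction error is almost surely at most $(\Delta+o(1))\log n/m_n$. For every opponent decision tree and every prior, the constant $\Delta$ is optimal over the finite games with that tree. If $\Delta>0$, then for every $C$ some such game keeps regret bounded away from zero despite $C\log n$ exploration.

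A second threshold lies at $\Delta=1$. Below it, barring payoff ties, the models yield a best response with probability tending to one whenever the data come from a learner with subpolynomial regret against every fixed opponent. Above it, data collected by KL-UCB can lead them to the wrong response with probability tending to one. With two or more opponents, every prior with a positive pseudocount fails in some game under logarithmic exploration, whether or not it is coherent.

**AI Disclosure.** This paper was written by an AI system. Its proofs have not been machine-checked.

## 1 Introduction

An agent that bargains or bids repeatedly tends to stop trying actions that look unprofitable. Its records therefore become unbalanced: an efficient learner may take an inferior action only logarithmically often [7]. An opponent model fitted to these records must still predict what that action would earn.

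We study this problem for the objective of Observation-Induced Strategy Reconstruction (OISR), introduced by Nguyen, Seo, and Wang [1]. Their optimization guarantees require a coherent prior, in which each action's pseudocount covers the pseudocounts at the opponent's next decisions. Their statistical guarantee allows any fixed pseudocounts. It bounds the log likelihood lost to the prior by $O(\log n)$, which is negligible under linear exploration. This leaves open whether the loss really occurs, and whether coherence has any statistical role.

We show that the loss occurs and find its exact worst-case coefficient $\Delta$. Suppose that, after a certain move, the opponent never uses some of its available actions. Fitting this behavior costs the log prior a multiple of $\log n$ for each unused action. The model may save by denying that the earlier move is ever made. If only rarely played learner actions can refute that explanation, it wins.

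All four results concern fixed opponents, fixed priors, unbounded exploration, and models within $o(\log n)$ of the MAP optimum.

- **Upper bound.** Against one opponent, the prediction error is almost surely at most $(\Delta+o(1))\log n/m_n$ (Theorem 1).
- **Lower bound.** For every decision tree and prior, no smaller constant holds over all games with that tree. When $\Delta>0$, no fixed multiple of $\log n$ exploration ensures consistency (Theorem 2). If the game may depend on $n$, the logarithmic factor appears even under uniformly random play (Corollary 1).
- **Efficient learners.** For data from learners with subpolynomial regret, and in the absence of payoff ties, the threshold between guaranteed success and possible failure is $\Delta=1$ (Theorem 3). We leave equality open.
- **Several opponents.** The worst-case constant is positive as soon as any pseudocount is, and we determine it within a factor of two (Theorem 4).

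The hard games are constructed, and their opponents leave some actions unused. We do not claim that these failures occur in the benchmark games of [1], and our results do not contradict that paper's theorems.

### 1.1 Related Work

**Direct strategy estimation.** Southey et al. [3] model Leduc opponents with independent Dirichlet$(2,2,2)$ priors, which put pseudocount one on every action. Ganzfried [2, Proposition 4] proves consistency for priors with nonnegative exponents on the realization weights, assuming that an identifying set of learner strategies is played with positive frequency. Nguyen et al. [1], the closest work, prove asymptotic observational equivalence under linear exploration. We borrow their expression for the log prior in realization weights and their device of mixing in a positive strategy with weight $1/n$. Their analysis gives neither an exploration lower bound nor a sharp coefficient for the prior's effect.

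**Priors in latent-variable models.** In singular models, the prior can affect the coefficient of $\log n$ in the log marginal likelihood [5]. Rousseau and Mengersen [4] show that Dirichlet parameters determine whether the posterior empties redundant mixture components. Our comparison of powers of $n$ is related. Their competing explanations all give the true distribution, whereas ours make different predictions and recommend different actions.

**Unbalanced and adaptive data.** Lai and Wei [6] find a logarithmic threshold for least squares, caused by adaptively chosen regressors. Theorem 2 uses a nonadaptive learner, and its logarithm comes from the prior. Theorem 3 uses the change-of-measure argument of Lai and Robbins [7] and Graves and Lai [8]. Honda and Takemura [10] show that a prior can make Thompson sampling explore badly. In our setting the prior plays no part in collecting the data.

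## 2 Problem Formulation

**Games and strategies.** Following [1], we consider a finite extensive-form game with perfect recall between a learner and an opponent. The opponent's *decision tree* consists of its information sets $I$, action sets $A(I)$, and sequences $s\in S$. We write $\rho(I)$ for the sequence preceding $I$ and $Ia$ for its extension by $a$. We assume that there is at least one information set and that each has at least two actions. Forced moves affect neither the likelihood nor the prior.

The realization weight $y_s$ of a behavioral strategy $\sigma$ is the product of its action probabilities along $s$. These vectors form the polytope [11]
$$Y=\Big\{y\ge0:\ y_\emptyset=1,\ \ \sum_a y_{Ia}=y_{\rho(I)}\text{ for all }I\Big\}.$$
A strategy is *positive* if all its weights are. We use $\sigma$ and $y$ interchangeably in quantities determined by the weights.

**Observations and exploration.** Each play ends with an observation $o$ from a finite set $U$, which includes the learner's own actions and its payoff $u(o)$. For a learner strategy $x$, let $x_o\in[0,1]$ be the realization weight of the learner sequence recorded in $o$. Then $o$ has probability
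$$q_{x,\sigma}(o)=x_o f_o(\sigma),$$
where $f_o$ is linear in $y$ with nonnegative coefficients.

The opponent always uses $\sigma^*$, and we write $f_o^*=f_o(\sigma^*)$. In play $t$ the learner uses $x^t$, chosen from its past observations and private randomness. Define
$$w_{n,o}:=\sum_{t\le n}x^t_o,\qquad m_n:=\min_o w_{n,o}.$$
The learner is *persistent* if $m_n\to\infty$ almost surely. The assumption in [1] is that eventually $m_n\ge\theta n$ for some $\theta>0$.

**MAP models.** Let $N_{n,o}$ count the occurrences of $o$ in $n$ plays, and fix pseudocounts $\lambda_{Ia}\ge0$. Up to a constant, the MAP objective is $J_n=\ell_n+P$, where
$$\ell_n(\sigma):=\sum_o N_{n,o}\log f_o(\sigma),\qquad P(\sigma):=\sum_{I,a}\lambda_{Ia}\log\sigma(a\mid I)\le0,$$
and $0\log0=0$. Models $\hat\sigma_n$ are *near-MAP* if $J_n(\hat\sigma_n)\ge\max J_n-g_n$ for a deterministic $g_n=o(\log n)$.

**Error and evidence.** The *prediction error* of a model and the *evidence* against it are
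$$\operatorname{Err}(\sigma):=\max_x D_{\rm KL}(q_{x,\sigma^*}\|q_{x,\sigma}),\qquad K_n(\sigma):=\sum_{t\le n}D_{\rm KL}(q_{x^t,\sigma^*}\|q_{x^t,\sigma}).$$
Put $e_o(\sigma):=f_o^*\log(f_o^*/f_o(\sigma))-f_o^*+f_o(\sigma)\in[0,\infty]$, which vanishes exactly when $f_o(\sigma)=f_o^*$. Since $\sum_o x_of_o=1$, the divergence under $x$ is $\sum_o x_oe_o$. Hence
$$K_n(\sigma)=\sum_o w_{n,o}\,e_o(\sigma)\ \ge\ m_n\operatorname{Err}(\sigma).\tag{1}$$
Asymptotic observational equivalence in the sense of [1] is the statement $\operatorname{Err}(\hat\sigma_n)\to0$.

Let $u(x,\sigma)$ be the learner's expected payoff and $V(\sigma):=\max_xu(x,\sigma)$. The *regret* of a model is $R(\sigma):=V(\sigma^*)-u(\mathrm{BR}(\sigma),\sigma^*)$, where $\mathrm{BR}(\sigma)$ is a best response to $\sigma$ chosen by a fixed rule.

## 3 The Incoherence of a Prior

**Supports and costs.** The *support* of $y\in Y$ is $\{s:y_s>0\}$. A set $T$ is a support exactly when $\emptyset\in T$ and, for every $I$, we have $\rho(I)\in T$ if and only if some $Ia\in T$. Unions of supports are supports. The *cost* of $T$ is the total pseudocount of the actions that it reaches but does not use:
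$$c(T):=\sum_{\rho(I)\in T,\ Ia\notin T}\lambda_{Ia}.$$
Maximizing over supports, define the *incoherence* $\Delta$ and the largest cost $\Lambda$ by
$$\Delta:=\max_{T'\subseteq T}\big(c(T)-c(T')\big),\qquad \Lambda:=\max_Tc(T).\tag{2}$$
Thus $0\le\Delta\le\Lambda$, and both scale linearly with the pseudocounts.

As in [1], set $\kappa_\emptyset:=0$ and $\kappa_s:=\lambda_s-\sum_{I:\rho(I)=s}\sum_a\lambda_{Ia}$ for $s\neq\emptyset$. The prior is *coherent* if $\kappa\ge0$. Every vector $v$ with $v_\emptyset=0$ satisfies $\sum_{I,a}\lambda_{Ia}(v_{Ia}-v_{\rho(I)})=\sum_s\kappa_sv_s$. Taking $v=\log y$ for positive $y$, and then the indicator of $S\setminus T$, gives
$$P(y)=\sum_s\kappa_s\log y_s,\qquad c(T)=\sum_{s\notin T}\kappa_s.\tag{3}$$
Coherent priors therefore have $\Delta=0$.

**Smoothing.** Let $\sigma^{\rm unif}$ play uniformly everywhere. For $n\ge2$, let $\sigma^{[n]}$ be the positive strategy with weights $(1-1/n)y+y^{\rm unif}/n$.

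**Lemma 1 (Smoothing).** *For every $\sigma$:*

*(a) $\ell_n(\sigma^{[n]})\ge\ell_n(\sigma)-2$ and $K_n(\sigma^{[n]})\le K_n(\sigma)+2$.*

*(b) $P(\sigma^{[n]})\ge P(\sigma)+P(\sigma^{\rm unif})$.*

*(c) If $\sigma$ is fixed and has support $T$, then $P(\sigma^{[n]})=-c(T)\log n+O(1)$.*

*Proof.* Part (a) follows from $f_o(\sigma^{[n]})\ge(1-1/n)f_o(\sigma)$ and $n\log(1-1/n)\ge-2$. For (b), $\sigma^{[n]}(a\mid I)$ is a convex combination of $\sigma(a\mid I)$ and $\sigma^{\rm unif}(a\mid I)$, so it is at least their product. For (c), the smoothed weights are $\Theta(1)$ on $T$ and $\Theta(1/n)$ elsewhere, and Eq. (3) applies. ∎

**Concavity and likelihood loss.** Appendix A proves the next two lemmas.

**Lemma 2 (Concavity).** *$P$ is concave on the positive part of $Y$ if and only if $\Delta=0$.*

**Lemma 3 (Likelihood loss).** *There is a constant $C_0$, depending only on the decision tree and the prior, with the following property. Take any game with that tree and any possible record of $n\ge2$ plays. If $J_n(\hat\sigma)\ge\max J_n-g$, then for every $\eta\in(0,1/2]$,*
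$$(1-\eta)\big(\max\ell_n-\ell_n(\hat\sigma)\big)\le\Delta\log n+g+C_0\log(1/\eta).$$

**Computation.** Let $\Lambda_s$ and $\Delta_s$ be the quantities in Eq. (2) for the subtree following $s$. A backward pass computes them in linear time:
$$\Lambda_s=\sum_{I:\rho(I)=s}\max_a\Big[\Lambda_{Ia}+\sum_{b\ne a}\max\{\Lambda_{Ib},\lambda_{Ib}\}\Big],$$
$$\Delta_s=\sum_{I:\rho(I)=s}\max_a\Big[\Delta_{Ia}+\sum_{b\ne a}\max\{\Delta_{Ib},\Lambda_{Ib}-\lambda_{Ib}\}\Big].$$
In the first formula, one action $a$ must lie in $T$, and each other action is either kept or paid for. In the second, $a$ must lie in $T'$. Each other action lies in $T'$, in $T\setminus T'$, or outside $T$, with best contributions $\Delta_{Ib}\ge0$, $\Lambda_{Ib}-\lambda_{Ib}$, and zero, respectively.

For example, take one initial information set, $A$ actions everywhere, and $F$ information sets after each action, down to depth $D\ge1$. Give each action at depth $d$ pseudocount $\lambda_d$. Let $T$ keep every action above depth $D$ and one action at each deepest information set. Let $T'$ also drop all but one initial action. Then
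$$\Delta\ge(A-1)\big[(1-1/A)(AF)^D\lambda_D-\lambda_0\big].$$
So the growth by a factor $AF$ per level, which [1] uses to ensure coherence, is necessary for $\Delta=0$ up to one overall factor of $1-1/A$. With constant positive pseudocounts, $\Delta$ grows in proportion to the size of the tree as $D$ increases.

## 4 The Decoy Game

We now build, on any decision tree with $\Delta>0$, a game in which near-MAP models converge to a false strategy.

**Replacing likelihood by evidence.** Let $M_{n,o}:=w_{n,o}f_o^*$ and
$$\chi_n^2:=\sum_{o:M_{n,o}>0}\frac{(N_{n,o}-M_{n,o})^2}{M_{n,o}}.$$
Call a sequence of records *typical* if $\chi_n^2=o(\log n)$ and, for each $\varepsilon>0$ and all large $n$,
$$|N_{n,o}-M_{n,o}|\le\varepsilon M_{n,o}/3\qquad\text{for every }o.\tag{4}$$

**Lemma 4 (Likelihood and evidence).** *(a) If Eq. (4) holds with $\varepsilon\in(0,1)$, then every $\sigma$ satisfies*
$$(1-\varepsilon)K_n(\sigma)-\chi_n^2/\varepsilon\ \le\ \ell_n(\sigma^*)-\ell_n(\sigma)\ \le\ (1+\varepsilon)K_n(\sigma)+\chi_n^2/\varepsilon.$$
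*(b) For a fixed game, a fixed opponent, and a persistent learner, the records are almost surely typical, with $\chi_n^2=O(\log\log n)$.*

Appendix B gives the proof. Write $\Phi_n:=K_n+(-P)$, a sum of two nonnegative terms. Under Eq. (4), part (a) shows that a near-MAP model and any strategy $\sigma_n$ satisfy
$$(1-\varepsilon)\Phi_n(\hat\sigma_n)\le(1+\varepsilon)\Phi_n(\sigma_n)+g_n+2\chi_n^2/\varepsilon.$$
On typical records, whenever $\Phi_n(\sigma_n)=O(\log n)$, it follows that
$$\Phi_n(\hat\sigma_n)\le\Phi_n(\sigma_n)+o(\log n).\tag{5}$$

**The hidden phase.** Play starts at the empty sequence. Chance selects uniformly one of the information sets following the current sequence, and the opponent acts there. This repeats until play reaches a *leaf*, a sequence that no information set follows. The learner sees none of this.

Let $Z$ be the set of leaves. Their distribution is $p_\sigma(z)=\omega_zy_z$, with known $\omega_z>0$. The equations defining $Y$ express every $y_s$ as a sum of weights of leaves extending $s$. Thus $y$ and $p_\sigma$ determine each other linearly.

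**The learner's decision.** Fix a true strategy $\sigma^*$ and a *decoy* $\sigma'$, with leaf distributions $p^*\ne p'$. Put $d:=p'-p^*$, let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,d\}^\perp$, and set
$$\psi:=\frac{d-\langle d,p^*\rangle\mathbf 1}{\|d\|_2^2},\qquad \xi(\sigma):=\langle\psi,p_\sigma\rangle .$$
Then $\xi(\sigma^*)=0$, $\xi(\sigma')=1$, and
$$p_\sigma=p^*+\xi(\sigma)\,d+\Pi(p_\sigma-p^*).\tag{6}$$
Choose parameters $0<\phi<\beta\le\beta_0:=1/(2\|\psi\|_\infty)$, noting that $\beta_0\le1/2$. After the hidden phase ends at $z$, the learner has two actions.

- **Watch.** The payoff is an independent $\pm1$ coin with mean $\phi$. An alarm rings if $p^*(z)=p'(z)=0$. The learner also sees a report $j\in Z$, drawn with probability $(1+\Pi_{jz})/|Z|$.
- **Bet.** The payoff is a $\pm1$ coin with mean $\beta\psi(z)$, and nothing else is observed.

The report probabilities are valid because $\Pi$ has entries in $[-1,1]$ and zero column sums. Against $\sigma^*$, watching earns $\phi$ and betting earns zero. Any model with $\beta\xi(\sigma)>\phi$ recommends betting and so has regret $\phi$.

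Let $\delta(b):=-\frac12\log(1-b^2)$, the divergence from a fair $\pm1$ coin to one with mean $b$. Let $b_n$ be the sum of the learner's betting probabilities in the first $n$ plays, and let $W(\sigma)$ be the divergence of the observation under watching. Then
$$K_n(\sigma)=(n-b_n)W(\sigma)+b_n\,\delta(\beta\xi(\sigma)).\tag{7}$$
Since $\Pi d=0$, watching cannot distinguish strategies on the line through $\sigma^*$ and $\sigma'$. In particular, $W(\sigma')=0$. Data processing and Pinsker's inequality give
$$W(\sigma)\ge\Pr\nolimits_\sigma(\text{alarm}),\qquad W(\sigma)\ge\frac{\|\Pi(p_\sigma-p^*)\|_1^2}{2|Z|^2}.\tag{8}$$

**Choosing the two strategies.** Fix $\gamma\in(0,\Delta)$ and supports $T'\subsetneq T$ attaining $\Delta$. Take $y'$ with support $T'$ and $y^\circ$ with support $T$. Their line meets $Y$ in a segment whose points vanish outside $T$. One endpoint is $y'$, since the coordinates in $T\setminus T'$ become negative beyond it. Call the other endpoint $y''$. Each coordinate in $T$ is affine, nonnegative, and not identically zero on the segment, so every interior point has support $T$.

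Choose $L>1$ with $L^2\gamma>c(T)$. Let the decoy have weights $y'$, and let the true strategy have weights $y^*:=(Ly'+y'')/(L+1)$. The segment then corresponds to $\xi\in[-L,1]$.

**Lemma 5 (Convergence to the decoy).** *Consider typical records indexed by any infinite set of sample sizes $n$. The parameters $\beta_n,\phi_n$ may depend on $n$. If $b_n\le n/2$ for large $n$ and $b_n\delta(\beta_n)/\log n\to\gamma$, then near-MAP models satisfy $y(\hat\sigma_n)\to y'$.*

*Proof.* Compare $\hat\sigma_n$ with the smoothed decoy. Lemma 1 and Eqs. (5) and (7) give
$$\limsup_n\frac{K_n(\hat\sigma_n)-P(\hat\sigma_n)}{\log n}\le\gamma+c(T')<c(T).\tag{9}$$
In particular, $W(\hat\sigma_n)=O(\log n/n)$. Pass to any subsequence on which the weights converge. By Eqs. (6) and (8), the limit lies on the segment, at some coordinate $\xi\in[-L,1]$.

Suppose $\xi=-L$. The power series of $\delta$ gives $\delta(\beta k)\ge k^2\delta(\beta)$ for $1\le|k|<1/\beta$. Hence $K_n(\hat\sigma_n)\ge(L^2\gamma-o(1))\log n$, contradicting Eq. (9).

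Suppose $-L<\xi<1$. The limit has support $T$, so the fitted weights on $T$ are eventually bounded away from zero. If $Ia$ is counted in $c(T)$, every leaf extending $Ia$ rings the alarm. Eq. (8) makes its fitted weight $O(\log n/n)$, and therefore $\hat\sigma_n(a\mid I)=O(\log n/n)$. Every term of $-P$ is nonnegative, so $-P(\hat\sigma_n)\ge(c(T)-o(1))\log n$. This also contradicts Eq. (9).

Every limit point thus has $\xi=1$. ∎

If the hypotheses hold in probability, so does the conclusion: every subsequence has a further subsequence on which they hold almost surely.

## 5 Statistical Limits

Fix an opponent decision tree and a prior with incoherence $\Delta$. All games in Theorems 1–3 have this tree, and $\hat\sigma_n$ is any near-MAP sequence.

**The exact constant.**

**Theorem 1 (Upper bound).** *For every game, fixed opponent, and persistent learner, almost surely,*
$$\limsup_n\frac{m_n\operatorname{Err}(\hat\sigma_n)}{\log n}\le\limsup_n\frac{K_n(\hat\sigma_n)}{\log n}\le\Delta .$$

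*Proof.* Lemmas 3 and 4 bound the middle term by $\Delta/((1-\eta)(1-\varepsilon))$. Let $\eta,\varepsilon\to0$ and apply Eq. (1). ∎

Thus $m_n/\log n\to\infty$ always suffices for asymptotic observational equivalence. If $\Delta=0$ and $g_n=O(1)$, taking $\eta=\varepsilon=1/2$ gives the stronger bound $\operatorname{Err}(\hat\sigma_n)=O(\log\log n/m_n)$.

**Theorem 2 (Lower bound).** *Let $0<\gamma<\Delta$ and $C>0$. There are a game with payoffs $\pm1$, a fixed opponent, a number $\phi>0$, and a nonadaptive learner with $m_n\ge C\log n$ for all large $n$, such that almost surely*
$$\liminf_n\frac{m_n\operatorname{Err}(\hat\sigma_n)}{\log n}\ge\gamma\qquad\text{and}\qquad R(\hat\sigma_n)=\phi\ \text{ for all large }n.$$

*Proof.* Use the decoy game with $\beta$ small enough that $\gamma/\delta(\beta)>C$, and with $\phi=\beta/2$. In play $t$, bet with probability $\min\{1/2,\gamma/(t\delta(\beta))\}$. Then $m_n=b_n\sim\gamma\log n/\delta(\beta)$. Lemmas 4(b) and 5 give $\xi(\hat\sigma_n)\to1$ almost surely. The models eventually recommend betting, and $\operatorname{Err}(\hat\sigma_n)\ge\delta(\beta\xi(\hat\sigma_n))\to\delta(\beta)$. ∎

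The constant in Theorem 1 is therefore optimal for each tree and each prior. By Lemma 2, exploration of order $\log n$ ensures consistency in all games with a given tree exactly when the log prior is concave in realization weights.

**Application to uniform exploration.** Incoherence also affects worst-case rates under the exploration assumption of [1].

**Corollary 1.** *Let $0<\gamma<\Delta$. There is a sequence of games with payoffs $\pm1$ and fixed opponents such that, after $n$ uniformly random plays of the $n$th game, $m_n=n/2$ and, with probability tending to one,*
$$\operatorname{Err}(\hat\sigma_n)\ge\frac{\gamma\log n}{m_n},\qquad R(\hat\sigma_n)\ge\sqrt{\frac{\gamma\log n}{n}}.$$
*On the same records, exact MAP models under any fixed prior with zero incoherence have error $O_{\Pr}(1/n)$, and have zero regret with probability tending to one.*

*Proof.* Build the decoy game for some $\gamma'\in(\gamma,\Delta)$. For large $n$, set $\delta(\beta_n)=2\gamma'\log n/n$ and $\phi_n=\beta_n/2\sim\sqrt{\gamma'\log n/n}$. The positive values of $f_o^*$ are bounded below uniformly in $n$, and $\mathbb E\chi_n^2\le|U|$. The records are therefore typical in probability. Lemma 5 gives $\xi(\hat\sigma_n)\to1$ in probability, which yields both lower bounds.

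For a prior with zero incoherence, Lemmas 3 and 4(a) with $\eta=\varepsilon=1/2$ give evidence $O_{\Pr}(1)$. Eq. (1) bounds the error. Eq. (7) gives $\xi^2=O_{\Pr}(1/\log n)$, so the model recommends watching with probability tending to one. ∎

**Application to efficient learners.** A learner is *uniformly good* [7] if, against every fixed $\sigma$ and for every $\alpha>0$,
$$\mathbb E_\sigma\sum_{t\le n}\big(V(\sigma)-u(x^t,\sigma)\big)=o(n^\alpha).$$
Such a learner must gather about $\log n$ evidence against any alternative that looks the same under optimal play but offers a higher payoff. The prior can override about $\Delta\log n$ evidence, which suggests a threshold at one.

For $H\subseteq U$, let $Y_H:=\{y\in Y:f_o(y)=f_o^*\text{ for all }o\in H\}$. Call the game and opponent *tie-free* if both of the following hold.

1. All pure best responses to $\sigma^*$ induce the same observation distribution $q^*$ against it. Write $H^*$ for its support.
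2. For every $H\supseteq H^*$ and every pure $x$ that is not a best response to $\sigma^*$, we have $\max_{y\in Y_H}u(x,y)\ne V(\sigma^*)$.

For fixed $\sigma^*$ and observation structure, these conditions hold for all payoff vectors $u\in\mathbb R^U$ outside finitely many hyperplanes. Appendix C.1 proves this and the next theorem.

**Theorem 3 (Threshold at one).** *(a) If $\Delta<1$, then for every tie-free game and opponent and every persistent, uniformly good learner, $\Pr(R(\hat\sigma_n)=0)\to1$.*

*(b) If $\Delta>1$, there are a tie-free game and opponent and a number $\phi>0$ such that KL-UCB [9] is persistent and uniformly good, yet its records give $\Pr(R(\hat\sigma_n)=\phi)\to1$.*

In part (b), the learner itself acts optimally in all but $O(\log n)$ plays in expectation. The failure belongs to the model fitted to its records.

**Several opponents.** Suppose that $r\ge2$ opponents randomize independently, each with its own decision tree and prior. A model is now a strategy profile, $f_o$ is multilinear in the opponents' weights, and $P$ is the sum of their log priors. Let $\bar\Lambda$ be the sum of their largest costs $\Lambda$, and let $\lambda^\circ$ be the largest pseudocount of any leaf.

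**Theorem 4 (Several opponents).** *Fix $r\ge2$ decision trees and priors. For games with these trees, Theorem 1 holds with $\bar\Lambda$ in place of $\Delta$, and Theorem 2 holds for every*
$$0<\gamma<\max\{\bar\Lambda/2,\ \bar\Lambda-2\lambda^\circ\}.$$

Appendix C.2 gives the proof. Deleting one action $Ia$ and its extensions from $S$ leaves a support of cost $\lambda_{Ia}$. Hence $\bar\Lambda>0$ whenever any pseudocount is positive, and coherence no longer removes the logarithmic loss.

## 6 Example: Bargaining with Public Actions

The failure does not require hidden actions or unusual pseudocounts. A seller privately learns its quality $Q\in\{-1,+1\}$, each value being equally likely. It sends one of two public messages and then names a public price in $\{0,\beta/4,\beta/2\}$, where $0<\beta<1$. The buyer, who is the learner, either leaves with payoff zero or buys. Buying pays $X$ minus the price, where $X=\pm1$ has mean $\beta Q$.

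The true seller chooses its message uniformly, regardless of quality, and always asks $\beta/2$. The buyer should therefore leave. Put pseudocount one on every action, as in [3]. The recursion of Section 3 gives $\Delta=2$. Let the buyer buy in play $t$ with probability $\min\{1/2,C/t\}$, where $0<C\delta(\beta)<2$. For instance, take $\beta=0.1$ and $C=390$.

The true support has cost eight, from two unused prices at each of four information sets. Now consider a seller whose message reveals its quality and who always asks $\beta/2$. Its support has cost six, from two unused messages and four unused prices. It looks like the true seller whenever the buyer leaves, and each purchase contributes evidence $\delta(\beta)$ against it. Lemmas 1 and 4(b) and Eq. (5) give, almost surely,
$$\limsup_n\Phi_n(\hat\sigma_n)/\log n\le6+C\delta(\beta)<8.$$

The evidence is thus $O(\log n)$. The plays in which the buyer leaves then force the fitted probability of a lower price to be $O(\log n/n)$, and that of each message to tend to $1/2$. In any limit point, the two qualities send the first message with probabilities $(1+\xi)/2$ and $(1-\xi)/2$. If $|\xi|<1$, all eight unused prices have conditional probability $O(\log n/n)$. This gives $-P\ge(8-o(1))\log n$, a contradiction. So $|\xi|=1$.

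Near-MAP models therefore come to treat a meaningless message as a perfect signal of quality. They recommend buying after one of the messages and have regret $\beta/4$ for all large $n$. Raising each message's pseudocount to two makes $\Delta=0$, although coherence would require three. With that prior, Theorem 1 gives vanishing error on the same records.

## 7 Conclusion and Discussion

The logarithmic loss allowed in the analysis of OISR occurs, and against one opponent its worst-case coefficient is exactly $\Delta$. Coherence, introduced for optimization, also removes this loss. For records from persistent, uniformly good learners in tie-free games, it is enough to scale the pseudocounts until $\Delta<1$.

Our results concern near-maximizers of the MAP objective. We do not determine which solution a local method such as EM reaches when $\Delta>0$, and we do not analyze posterior means. The case $\Delta=1$ in Theorem 3 and the exact constant for several opponents remain open.

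## References

[1] T.-A. D. Nguyen, G. Seo, and X. Wang. Scalable opponent strategy estimation in imperfect-information games. arXiv:2611.40619, 2026.

[2] S. Ganzfried. Consistent opponent modeling in imperfect-information games. arXiv:2508.17671.

[3] F. Southey, M. Bowling, B. Larson, C. Piccione, N. Burch, D. Billings, and C. Rayner. Bayes' bluff: Opponent modelling in poker. *UAI*, 2005.

[4] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 2011.

[5] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[6] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

[7] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

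[8] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.

[9] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011. arXiv:1102.2490.

[10] J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.

[11] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.* 14, 1996.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[13] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

## A Supplemental Details for Section 3: Proofs of Lemmas 2 and 3

Both proofs integrate a set function over level sets, a device familiar from the Lovász extension [12].

### A.1 Concavity

Suppose $\Delta=0$. Take a positive $y$ and a direction $\dot y$ parallel to $Y$. By Eq. (3), the second derivative of $P$ in this direction is $-\sum_s\kappa_sv_s$, where $v_s:=(\dot y_s/y_s)^2$. We have $v_\emptyset=0$. The ratio $\dot y_{\rho(I)}/y_{\rho(I)}$ is a weighted average of the ratios $\dot y_{Ia}/y_{Ia}$, so $v_{\rho(I)}\le\max_av_{Ia}$.

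For $h\ge0$, let $G$ be a connected component of $\{s:v_s>h\}$ in the tree of sequences. Its shortest member $s_0$ is nonempty, and $G$ contains an action at every information set following one of its members. Let $T'$ be $S$ with $s_0$ and its extensions deleted. Every information set has at least two actions, so $T'$ is a support, and so is $T'\cup G$. Therefore
$$\sum_{s\in G}\kappa_s=c(T')-c(T'\cup G)\ge0.$$
Summing over components and integrating over $h$ gives $\sum_s\kappa_sv_s\ge0$. Thus $P$ is concave.

Conversely, suppose $T'\subseteq T$ and $c(T)>c(T')$. Take weight vectors with these supports. Their midpoint has support $T$, and smoothing preserves midpoints. By Lemma 1(c), $P$ at the smoothed midpoint is $-c(T)\log n+O(1)$. Its average over the two smoothed vectors is $-\frac12(c(T)+c(T'))\log n+O(1)$, which is larger for large $n$. So $P$ is not concave. ∎

### A.2 Likelihood Loss

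All constants here depend only on the tree and the prior. Put $L_0:=\sum_I\log|A(I)|$. For a positive strategy $\sigma$, define
$$v_s:=\sum_{(I,a)\in s}\log\frac{\max_b\sigma(b\mid I)}{\sigma(a\mid I)}.$$
Then $v\ge0$, $v_\emptyset=0$, and $v_{\rho(I)}=\min_av_{Ia}$. Hence $T_h:=\{s:v_s\le h\}$ is a support for each $h\ge0$. Since $\max_b\sigma(b\mid I)\ge1/|A(I)|$, and by Eq. (3),
$$0\le-\log y_s-v_s\le L_0,\qquad \sum_s\kappa_sv_s=\int_0^\infty c(T_h)\,dh.\tag{10}$$

Let $\tilde y$ be the weights of $\hat\sigma^{[n]}$, and let $\bar y$ be the smoothed weights of a maximizer of $\ell_n$. Define $\tilde v,\tilde T_h$ and $\bar v,\bar T_h$ accordingly. Set $y^\eta:=(1-\eta)\bar y+\eta\tilde y$. Coordinatewise, $\eta\max\{\bar y,\tilde y\}\le y^\eta\le\max\{\bar y,\tilde y\}$, so
$$0\le-\log y^\eta_s-\min\{\bar v_s,\tilde v_s\}\le L_0+\log(1/\eta).$$
The sublevel sets of $\min\{\bar v,\tilde v\}$ are the supports $\bar T_h\cup\tilde T_h$. Eqs. (3) and (10) therefore give
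$$P(\tilde y)-P(y^\eta)\le\int_0^\infty\big[c(\bar T_h\cup\tilde T_h)-c(\tilde T_h)\big]\,dh+O(\log(1/\eta)).$$
The integrand is at most $\Delta$. Since $\tilde y_s\ge e^{-L_0}/n$, we have $\tilde T_h=S$ for $h\ge\log n+L_0$, and the integrand vanishes there. Together with Lemma 1(b), this yields
$$P(\hat\sigma)-P(y^\eta)\le\Delta\log n+O(\log(1/\eta)).$$
Concavity of $\ell_n$ in the weights and Lemma 1(a) give
$$\ell_n(y^\eta)\ge(1-\eta)\max\ell_n+\eta\,\ell_n(\hat\sigma)-2.$$
Substituting both bounds into $J_n(\hat\sigma)\ge J_n(y^\eta)-g$ proves the lemma. ∎

## B Supplemental Details for Section 4: Proof of Lemma 4

**Part (a).** Drop the index $n$. By Eq. (4), $N_o>0$ exactly when $M_o>0$, and all sums below run over these observations. If $f_o(\sigma)=0$ for one of them, both the evidence and the log-likelihood difference are infinite.

Otherwise put $l_o:=\log(f_o^*/f_o(\sigma))$. By definition $K(\sigma)=\sum_oM_ol_o$, so
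$$\ell(\sigma^*)-\ell(\sigma)-K(\sigma)=\sum_o(N_o-M_o)\,l_o.$$
Eq. (1) also gives
$$K(\sigma)\ge\sum_oM_o\,(l_o-1+e^{-l_o})\ge\frac13\sum_oM_o\min\{l_o^2,|l_o|\}.$$
If $|l_o|>1$, Eq. (4) gives $|N_o-M_o||l_o|\le\varepsilon M_o|l_o|/3$. If $|l_o|\le1$, the arithmetic–geometric mean inequality gives
$$|N_o-M_o||l_o|\le\frac{\varepsilon M_ol_o^2}{3}+\frac{3(N_o-M_o)^2}{4\varepsilon M_o}.$$
Summing proves (a).

**Part (b).** Observations with $f_o^*=0$ almost surely never occur. For any other $o$, persistence gives $M_{n,o}\to\infty$. The martingale $N_{n,o}-M_{n,o}$ has increments bounded by one, and its conditional variances sum to at most $M_{n,o}$. For such a martingale, Freedman's inequality [13, Theorem 1.6] gives
$$\Pr\big(\exists n:\ |N_{n,o}-M_{n,o}|\ge a,\ M_{n,o}\le b\big)\le2\exp\Big(-\frac{a^2}{2(a+b)}\Big).$$
With $b=2^k$ and $a=\sqrt{8b\log k}$, the right side is at most $2/k^2$ for large $k$. By Borel–Cantelli, almost surely
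$$(N_{n,o}-M_{n,o})^2=O(M_{n,o}\log\log M_{n,o}).$$
Since $M_{n,o}\le n$ and $U$ is finite, (b) follows. Neither part uses linearity of $f_o$, so both hold with several opponents. ∎

## C Supplemental Details for Section 5: Proofs of Theorems 3 and 4

### C.1 The Threshold at One

Write $V^*:=V(\sigma^*)$ and $\operatorname{reg}(x,y):=V(y)-u(x,y)$. Call a pure learner strategy *optimal* if it is a best response to $\sigma^*$. Under the first tie-free condition, every optimal $x$ has $x_o=1$ on $H^*$, and $\sum_{o\in H^*}f_o^*=1$. It therefore induces $q^*$, and earns $V^*$, against every $y\in Y_{H^*}$.

**Ties are exceptional.** Consider the finitely many distributions $q_{x,y}$ in which $x$ is pure and $y$ is either $y^*$ or a vertex of some $Y_H$. For $u$ outside finitely many hyperplanes, distinct distributions in this family have distinct mean payoffs. This gives the first condition. If the second failed, a maximizing vertex $y$ would have $q_{x,y}=q^*$. Then $x_o=1$ on $H^*$, so $q_{x,y^*}=q^*$ and $x$ would be optimal, a contradiction.

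**Part (a): one alternative.** Fix $\Delta<\gamma_0<\gamma_1<\gamma_2<1$. We first show that every fixed $y\in Y_{H^*}$ with $V(y)>V^*$ satisfies
$$\Pr\nolimits_{\sigma^*}\big(K_n(y)\le\gamma_1\log n\big)\to0.\tag{11}$$
No pure strategy is a best response to both $y^*$ and $y$. So there is $\zeta>0$ with $\operatorname{reg}(x,y^*)+\operatorname{reg}(x,y)\ge2\zeta$ for all pure $x$, and by linearity for all $x$.

Let $E_n$ be the event $\sum_{t\le n}\operatorname{reg}(x^t,y^*)\le\zeta n$. On $E_n$, the cumulative regret against $y$ is at least $\zeta n$. Uniform goodness and Markov's inequality give $\Pr_{\sigma^*}(E_n)\to1$ and $\Pr_y(E_n)=o(n^{\alpha-1})$ for every $\alpha>0$. The likelihood ratio of the record is $\exp(\ell_n(y^*)-\ell_n(y))$, so
$$\Pr\nolimits_{\sigma^*}\big(E_n,\ \ell_n(y^*)-\ell_n(y)\le\gamma_2\log n\big)\le n^{\gamma_2}\Pr\nolimits_y(E_n)\to0.$$
By Lemma 4, almost surely for large $n$, the inequality $K_n(y)\le\gamma_1\log n$ implies $\ell_n(y^*)-\ell_n(y)\le\gamma_2\log n$. This proves Eq. (11).

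**Part (a): all misleading models.** We may assume that some pure strategy is not optimal. Let $B$ be the closed set of $y\in Y$ having a pure best response that is not optimal. Every model with positive regret has weights in $B$. With the convention $0\cdot\infty=0$, define
$$\mathcal C:=\Big\{\nu\in[0,\infty]^U:\ \sum_o\nu_oe_o(y)\le\gamma_0\text{ for some }y\in B\Big\}.$$
The sum is lower semicontinuous in $(\nu,y)$, so $\mathcal C$ is a projection of a compact set and is compact.

Put $\nu^n:=(w_{n,o}/\log n)_{o\in U}$. By Theorem 1 and Eq. (1), almost surely for large $n$, positive regret implies $\nu^n\in\mathcal C$. By compactness, it suffices to give each $\nu\in\mathcal C$ a neighborhood that contains $\nu^n$ with probability tending to zero.

*Case 1: $\nu_o<\infty$ for some $o\in H^*$.* Let $\zeta_0$ be the smallest positive regret of a pure strategy against $y^*$. Then $1-x_o\le\operatorname{reg}(x,y^*)/\zeta_0$ for pure $x$, and hence for all $x$. Uniform goodness gives $w_{n,o}/n\to1$ in probability. The neighborhood $\{\nu':\nu'_o<\nu_o+1\}$ works.

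*Case 2: $H:=\{o:\nu_o=\infty\}$ contains $H^*$.* Take $y\in B$ witnessing $\nu\in\mathcal C$, and a pure best response $x$ to $y$ that is not optimal. Since $e_o(y)=0$ on $H$, we have $y\in Y_H$. Thus $u(x,y)=V(y)\ge V^*$. The second tie-free condition now supplies $y^+\in Y_H$ with $u(x,y^+)>V^*$. For small $\alpha>0$, the point
$$y^\alpha:=(1-\alpha-\alpha^2)\,y+\alpha\,y^++\alpha^2y^*\in Y_H$$
has three properties.

- It satisfies $V(y^\alpha)\ge u(x,y^\alpha)>V^*$, because the gain from $y^+$ has order $\alpha$ and the loss from $y^*$ has order $\alpha^2$.
- Every $e_o(y^\alpha)$ is finite, because $f_o(y^\alpha)\ge\alpha^2f_o^*$.
- It satisfies $\sum_{o\notin H}\nu_oe_o(y^\alpha)<\gamma_1$, by continuity of the terms with $\nu_o>0$.

Fix such an $\alpha$. The set $\{\nu':\sum_{o\notin H}\nu'_oe_o(y^\alpha)<\gamma_1\}$ is a neighborhood of $\nu$. Since $e_o(y^\alpha)=0$ on $H$, it contains $\nu^n$ only if $K_n(y^\alpha)<\gamma_1\log n$. Eq. (11) completes part (a).

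**Part (b).** Build the decoy game with $\gamma\in(1,\Delta)$ and $\beta=\beta_0$. Choose $\phi\in(0,\beta)$ with $\delta(\phi)=\delta(\beta)/\gamma$. Watching is the only best response to $\sigma^*$. For $H\supseteq H^*$, the set $Y_H$ is $\{y^*\}$ if $H$ contains a betting observation, and is the whole segment otherwise. The largest betting payoff on $Y_H$ is thus $0$ or $\beta$. Neither equals $\phi$, so the instance is tie-free.

Against any fixed opponent, the payoffs, rescaled to $\{0,1\}$, form a two-armed Bernoulli bandit. Run KL-UCB on them, with exploration function $\log t+3\log\log t$ and fixed tie-breaking. For an inferior arm, let $G_n$ be its number of plays times the Bernoulli divergence from its mean to the best mean, divided by $\log n$. Garivier and Cappé [9, Theorem 2 and Corollary 3] give
$$\limsup_n\mathbb EG_n\le1,\qquad \Pr(G_n\ge1-\varepsilon)\to1\quad\text{for every }\varepsilon>0.$$
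The first bound makes the learner uniformly good. Since $G_n\ge0$, the two together imply $G_n\to1$ in probability.

Against $\sigma^*$, we have $G_n=b_n\delta(\phi)/\log n$, so $b_n\delta(\beta)/\log n\to\gamma$ in probability. Both $b_n$ and $n-b_n$ are nondecreasing and tend to infinity in probability, hence almost surely. The learner is therefore persistent. Lemmas 4(b) and 5 give $\xi(\hat\sigma_n)\to1$ in probability, so the model recommends betting with probability tending to one. ∎

### C.2 Several Opponents

Smoothing every opponent multiplies each $f_o$ by at least $(1-1/n)^r$. Thus Lemma 1(a) holds with $2r$ in place of $2$, and Lemma 1(c) holds with the costs added. Lemma 4 and Eq. (5) are unchanged.

**Upper bound.** We follow the argument of [1, Section 5] and track its constant. Smoothing the true profile gives $\max J_n\ge\ell_n(\sigma^*)-\bar\Lambda\log n-O(1)$. Since $P\le0$,
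$$\ell_n(\sigma^*)-\ell_n(\hat\sigma_n)\le(\bar\Lambda+o(1))\log n.$$
Lemma 4 and Eq. (1) finish the proof.

**Lower bound.** Run one hidden phase for each opponent, independently and unobserved by the others. Let $Z$ be the set of leaf profiles, so that each $p_\sigma$ is a product distribution. Give opponent $j$ a true strategy whose support $T_j$ has largest cost. Choose the decoy in one of two ways.

1. If $\gamma<\bar\Lambda/2$, give each opponent a positive strategy whose weights differ from the true ones. The decoy's total cost is $c'=0$.
2. Otherwise $\gamma<\bar\Lambda-2\lambda^\circ$. For $j=1,2$, pick a leaf $z_j\in T_j$ and give opponent $j$ a strategy whose support omits only $z_j$. Give the others positive strategies. The total cost is $c'\le2\lambda^\circ$.

Define watching and betting as in Section 4, and use the parameters and learner from the proof of Theorem 2. Eqs. (6)–(8) still hold. Comparison with the smoothed decoy gives, almost surely,
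$$\limsup_n\Phi_n(\hat\sigma_n)/\log n\le\gamma+c'.\tag{12}$$
Write $\xi_n:=\xi(\hat\sigma_n)$, which is bounded, and $\epsilon_n:=\sqrt{\log n/n}$. Eqs. (6)–(8) and (12) give
$$p_{\hat\sigma_n}=(1-\xi_n)\,p_1^*\otimes p_{-1}^*+\xi_n\,p_1'\otimes p_{-1}'+O(\epsilon_n),$$
where the factors are the leaf distributions of the first opponent and of all the others.

Distinct probability vectors are linearly independent. So fixed linear maps send each of the pairs $(p_1^*,p_1')$ and $(p_{-1}^*,p_{-1}')$ to the standard basis of $\mathbb R^2$. They turn $p_{\hat\sigma_n}$ into a matrix of rank at most one that equals $\operatorname{diag}(1-\xi_n,\xi_n)+O(\epsilon_n)$. Its determinant vanishes, so $\xi_n(1-\xi_n)=O(\epsilon_n)$.

Suppose $\xi_n$ does not tend to one. Along a subsequence, $\xi_n=O(\epsilon_n)$ and hence $p_{\hat\sigma_n}=p^*+O(\epsilon_n)$. Taking marginals shows that every opponent's fitted weights are within $O(\epsilon_n)$ of its true weights.

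In case 1, every action counted in a cost $c(T_j)$ then has fitted probability $O(\epsilon_n)$. So $-P(\hat\sigma_n)\ge(\bar\Lambda/2-o(1))\log n$, contradicting Eq. (12).

In case 2, fix an opponent $j$ and choose $k\in\{1,2\}\setminus\{j\}$. The alarm rings whenever $j$ ends outside $T_j$ and $k$ ends at $z_k$, since the first event is impossible under the truth and the second under the decoy. These events are independent under the model, and the second has probability bounded away from zero. By Eq. (8), the first has probability $O(\log n/n)$. Every action counted in $c(T_j)$ therefore has fitted probability $O(\log n/n)$. Summing over $j$ gives $-P(\hat\sigma_n)\ge(\bar\Lambda-o(1))\log n$, again contradicting Eq. (12).

Hence $\xi_n\to1$ almost surely, and both conclusions follow as in the proof of Theorem 2. ∎
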